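# THE FORECAST HORIZON OF AN ERROR-COMPONENTS MODEL FOR PANEL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Panel models with independent permanent and i.i.d. transitory components are used to compute first passage probabilities for periods beyond the end of the data. This paper asks how far ahead the additive structure by itself permits one to look. With no restrictions on the two component distributions, T periods determine the first passage probabilities at horizon θ to within C exp(−cT/log θ), where c and C are absolute constants. The exponent has the right order for large θ ≥ T². Thus the horizon is exponential in T, whereas without additivity it is of order T². We also find the order of the exponent in the minimax risk with n individuals, under bounds on first moments and on the variation of the transitory density that grow polynomially with θ. For large θ ≥ T², uniformly consistent estimation is possible if and only if log θ is of smaller order than both T and (log n)^{1/2}.

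JEL Classification: C14, C23, C53

## 1. Introduction

Error-components models are often asked to describe what happens after a panel ends. Horowitz and Markatou (1993, 1996), hereafter HM, use two years of earnings to estimate the probability that a low earner stays below a threshold for up to ten more years. They make no parametric assumptions about the components, but they require the characteristic function of the transitory component to be strictly positive. Under that condition two periods identify the probabilities at every horizon, however remote. The condition is fragile, since distributions that satisfy it can be arbitrarily close to distributions for which identification fails.

In this paper we ask how much of the extrapolation is supported by additivity and independence alone. No finite panel then identifies the component distributions in general. Nevertheless, we show that T periods nearly determine all first passage probabilities up to any horizon θ with log θ = o(T). In the worst case they reach no further. A finite sample of n individuals imposes a second limit. Under weak bounds on scale, and for large θ ≥ T², the logarithm of the minimax risk has order

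$$-\min\{T/\log\theta,\ (\log n)/(\log\theta)^2\},$$

up to an additive constant. The lower bound on the risk holds even under HM's conditions on the two distributions.

These results concern orders of magnitude. Our constants are far too conservative to give useful numerical bounds in a two-period panel, and our estimator is designed to establish attainability rather than for computation.

Earlier work is of two kinds. The first seeks the component distributions themselves. Kotlarski (1967), Li and Vuong (1998), Delaigle, Hall and Meister (2008), and Kurisu and Otsu (2022) assume nonvanishing characteristic functions. Evdokimov and White (2012) and Capitao-Miniconi, Gassiat and Lehéricy (2025) substitute conditions on zeros or tails. The second kind drops additivity. Chernozhukov et al. (2013) study how identified sets shrink with T, and Vinayak et al. (2019) and Lee and Kennedy (2026) obtain rates in both n and T for binomial mixtures. The longest horizon that we can obtain from existing results without restricting the distributions is θ = o(T²), by a theorem of Newman and Rivlin (1976).

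The main technical problem is that a distant first passage depends on the far tail of the transitory distribution, while the characteristic function may vanish on a very irregular set. We combine two known ideas. One is the extension of Fourier phases to sums of frequencies, used in reconstruction from higher-order correlations (Jaming and Kolountzakis 2003; Lenz and Moody 2009). The other is the harmonic-measure argument behind Beurling's theorem on spectral gaps and tails (Koosis 1988, Ch. VII). The new step links them: whenever the panel locates the permanent component poorly, the transitory tail must vary slowly.

Section 2 sets out the model and an example. Section 3 states the results, and Section 4 concludes. All proofs are collected in the appendix.

## 2. The Model and an Example

### a. The Model

Let

$$Y_{jt}=\beta'X_{jt}+U_j+\varepsilon_{jt};\qquad j=1,\dots,n;\quad t=1,\dots,T. \tag{2.1}$$

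Individuals are sampled independently, and we usually suppress j. The variables $U,\varepsilon_1,\varepsilon_2,\dots$ are independent of each other and of X, and the $\varepsilon_t$ share one distribution. We treat β as known, so $\nu_t=U+\varepsilon_t$ is observed for $t\le T$.

A *structure* S is any pair of distributions for U and ε. Write $h_U$ and $h$ for their characteristic functions. The characteristic function of $(\nu_1,\dots,\nu_T)$ is

$$\Psi_S(s)=h_U(s_1+\dots+s_T)\prod_{t=1}^T h(s_t). \tag{2.2}$$

Two structures are *equivalent* if they have the same Ψ.

For a Borel set A and thresholds $a=(a_2,\dots,a_\theta)$, define

$$Q_S(A,a)=\Pr(\nu_1\in A,\ \nu_2\le a_2,\dots,\nu_\theta\le a_\theta).$$

HM study $P(\theta\mid y_1,y^*,x)$, the probability that Y does not exceed $y^*$ in periods $2,\dots,\theta$, given its initial value and the covariates. With $a_t=y^*-\beta'x_t$, $Q_S$ is the integral of this probability over initial conditions $\nu_1\in A$.

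Let Δ(T,θ) be the supremum of $|Q_S(A,a)-Q_{\tilde S}(A,a)|$ over all A, a and equivalent $S,\tilde S$. It is the largest possible width of an identified set. For any equivalent pair, the mean absolute difference between the two versions of $P(\theta\mid Y_1,y^*,x)$ is at most 2Δ(T,θ).

### b. An Example

Suppose that ε has density proportional to $(\sin x/x)^4$, the function HM use as a smoothing kernel. Then h vanishes outside [−4,4]. By (2.2), the data depend on $h_U$ only through its values on [−4T,4T], so the model is not identified for any T. Now contaminate ε with a normal distribution of very small weight. This makes h strictly positive and restores identification, but it has almost no effect on a sample of given size.

For comparison, assume only that outcomes are i.i.d. given an individual effect. Let the outcome be binary, and let ξ be the individual's probability of the low value. The data reveal the first T moments of ξ, and the probability of no passage is $E\xi^{\theta-1}$. The widest identified set has twice the length of the error of best uniform approximation of $\xi^{\theta-1}$ on [0,1] by polynomials of degree T. For θ > T, this error tends to zero if and only if $\theta=o(T^2)$ (Newman and Rivlin 1976). Any longer horizon must therefore come from additivity.

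## 3. Limits on the Horizon

### a. Motivation

This subsection is informal. Let Σ be the set of frequencies where |h| exceeds a small multiple of 1/θ. Let rΣ be the set of sums of r elements of Σ, with r about T/3, and let τ be the first positive number missing from rΣ. By (2.2), the data determine both characteristic functions on (−τ,τ), apart from a location normalization. In effect, we have a proxy for U whose error has scale 1/τ.

The number τ may be small, but then Σ must be sparse: its density is O(1/T) at every scale beyond τ. A distribution with a sparse spectrum cannot have an abrupt tail. Near its upper 1/θ quantile, its tail probability needs a distance of order at least $T/(\tau\log\theta)$ to change by a large factor. This is also the distance over which the probability of no passage changes as a function of U.

The unknown τ cancels when the two scales are compared. The proxy is finer than necessary by a factor of order T/log θ, whatever the distributions are. We use the proxy to discard individuals for whom passage is nearly certain. The others have few exceedances, so a short inclusion-exclusion expansion is accurate for them, and each of its terms is identified.

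### b. Identification

Throughout, c, C and $\theta_0$ are positive absolute constants. The values of c and C may change between occurrences.

**Theorem 1:** *Let θ ≥ T ≥ 2.*

*(a) With no restrictions on the distributions of U and ε,*
$$\Delta(T,\theta)\le C\exp(-cT/\log\theta).$$

*(b) If $\theta\ge\max(T^2,\theta_0)$, then*
$$\Delta(T,\theta)\ge c\exp(-CT/\log\theta).$$
*This holds already for $A=\mathbb R$, a constant threshold, and two structures with the same distribution of ε.*

Part (a) allows atoms, asymmetry, infinite moments and arbitrary zeros of the characteristic functions. For example, at the horizon $\theta=T^{100}$ every identified set has width at most $C\exp(-cT/\log T)$. In the range of part (b), Δ(T,θ) → 0 if and only if log θ = o(T).

### c. Estimation

Let $\mathcal S(B)$, B ≥ 1, be the class of structures such that $E|U|+E|\varepsilon|\le B$ and ε has a density of total variation at most B. These conditions bound the range of scales in the problem. They place no lower bound on |h| away from the origin, and B may grow with n and θ.

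We use a minimum distance estimator, in the spirit of Neumann (2007). Let $\hat\Psi$ be the empirical characteristic function of the vectors $(\nu_{j1},\dots,\nu_{jT})$. Choose $\hat S\in\mathcal S(B)$ to minimize

$$\sup_{\|s\|_\infty\le n^{1/4}}|\Psi_S(s)-\hat\Psi(s)| \tag{3.1}$$

to within 1/n. Choosing from a countable dense subset makes $\hat S$ measurable. Estimate $Q_S$ by $Q_{\hat S}$.

The *risk* of an estimator $\hat Q$ is

$$\sup_{S\in\mathcal S(B)}E\,\sup_{A,a}|\hat Q(A,a)-Q_S(A,a)|,$$

where A now ranges over intervals. Define

$$K=\min\left\{\frac{T}{\log\theta},\ \frac{\log n}{(\log\theta)^2}\right\}.$$

HM's assumption A1 requires that both components have twice continuously differentiable densities with bounded derivatives, that ε be symmetric, and that h > 0 everywhere.

**Theorem 2:** *Let θ ≥ T ≥ 2.*

*(a) If $B\le\theta^3n^{1/20}$, the risk of $Q_{\hat S}$ is at most $Ce^{-cK}$.*

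*(b) If $\theta\ge\max(T^2,\theta_0)$ and $B\ge\theta^3$, every estimator has risk at least $ce^{-CK}$. This holds already for $A=\mathbb R$, one constant threshold, and two structures that satisfy A1 and have the same distribution of ε.*

When both parts apply, the minimax risk tends to zero if and only if

$$\log\theta=o\big(\min\{T,\sqrt{\log n}\}\big).$$

Within the range θ ≥ T², a panel whose length has order $\sqrt{\log n}$ therefore reaches as far, on the logarithmic scale, as any longer one. Assumption A1 produces point identification but does not extend this horizon.

## 4. Conclusions

Additivity and independence alone support extrapolation of first passage probabilities to horizons that are exponential in the length of the panel. For large θ ≥ T², we have found the order of the exponent in both the worst-case identification error and, under bounds on scale, the minimax risk. It remains open to find the sharp constants, to compute informative bounds for a given data set, and to allow serially dependent transitory components.

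## APPENDIX: PROOFS OF THEOREMS

Tildes denote objects belonging to a second structure. Arguments of Ψ with fewer than T coordinates are padded with zeros.

We use the *two-constants theorem* (Ransford 1995, Sec. 4.3) in a half-plane and in a slit disc. Suppose that φ is bounded, analytic and continuous up to the boundary, with $|\varphi|\le M_1$ on a part of the boundary whose harmonic measure at z is ω, and $|\varphi|\le M_2$ on the rest. Then $|\varphi(z)|\le M_1^\omega M_2^{1-\omega}$.

### A.1 Preliminary Lemmas

The first lemma adapts a familiar bound on the diameter of a graph in terms of its degrees (see Erdős et al. 1989).

**Lemma 1:** *Let $\Sigma\subset\mathbb R$ be open and symmetric, with $0\in\Sigma$. If τ > 0 and $\tau\notin r\Sigma$, then for $0<y\le\tau$,*
$$\omega(y)\equiv\frac1\pi\int_\Sigma\frac{y\,ds}{y^2+s^2}\le\frac{12\tau}{ry}.$$

**Proof:** Fix L ≥ τ and put $\Sigma_L=\Sigma\cap[-L,L]$. This set contains a neighborhood of 0, so τ is a finite sum of its elements. Take such a sum with the smallest number J of terms. Then J > r.

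Order the terms as follows. Take a negative term if the current partial sum is positive and a negative term remains. Otherwise take a positive term. All partial sums $z_0,\dots,z_J$ then lie in [−L,L].

The sets $z_{3l}+\Sigma_L$, $0\le l\le J/3$, are disjoint. Otherwise three or more consecutive terms could be replaced by two. There are more than r/3 of these sets, and they lie in [−2L,2L]. Hence $\Sigma_L$ has Lebesgue measure at most 12L/r. Using $s^{-2}=\int_{|s|}^\infty2L^{-3}dL$ for $|s|>\tau$, we obtain

$$\pi\omega(y)\le\frac{12\tau}{ry}+y\int_\tau^\infty\frac{2}{L^3}\,\frac{12L}{r}\,dL\le\frac{36\tau}{ry}.$$

Q.E.D.

The next lemma is a local form of the stability theorem of Hyers (1941).

**Lemma 2:** *Let $\chi:[0,L]\to\mathbb C$ be continuous at 0, with χ(0) = 1. Suppose that*
$$|\chi(s)\chi(t)\overline{\chi(s+t)}-1|\le\eta\le1/100$$
*whenever $s,t\ge0$ and $s+t\le L$. Then there is a real α such that $|\chi(s)-e^{i\alpha s}|\le15\eta$ on [0,L].*

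**Proof:** Taking t = 0 gives $\big||\chi|-1\big|\le\eta$. If η = 0, the hypothesis is Cauchy's functional equation and the result is classical. Otherwise put γ = 2η, which bounds the absolute argument of the triple product.

Choose N so that $|\arg\chi|\le\gamma$ on [0,L/N]. Between points at most L/N apart, arg χ changes by at most 2γ modulo 2π. Choose arguments $\vartheta_l$ of $\chi(lL/N)$ with $\vartheta_0=0$ and $|\vartheta_{l+1}-\vartheta_l|\le2\gamma$. The quantity $\vartheta_{l+l'}-\vartheta_l-\vartheta_{l'}$ is within γ of $2\pi\mathbb Z$. It vanishes at $l'=0$ and changes by at most 4γ when $l'$ increases by one. Its absolute value is therefore at most γ.

Put $\alpha=\vartheta_N/L$ and $d_l=\vartheta_l-l\vartheta_N/N$. Then $d_N=0$ and $|d_{l+l'}-d_l-d_{l'}|\le\gamma$. Let $d=\max_{l\le N/2}|d_l|$. Since $|d_l+d_{N-l}|\le\gamma$, every $|d_l|$ is at most d + γ. Taking $l'=l$ gives $2d\le d+2\gamma$. Hence $|d_l|\le3\gamma$ for all l.

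Finally, $|\alpha|L/N\le2\gamma$, so $|\arg(\chi(s)e^{-i\alpha s})|\le7\gamma$ for all s. Combine this with the bound on |χ|. Q.E.D.

**Lemma 3:** *Let $3r\le T$, $0<p<1$, and $\Sigma=\{s:|h(s)|>p\}$. Suppose that $[0,\tau)\subset r\Sigma$, where $0<\tau<\infty$, and that*
$$\sup_s|\Psi(s)-\tilde\Psi(s)|\le\delta,\qquad \eta\equiv\delta p^{-3r}\le1/100.$$
*Then, after replacing $(\tilde U,\tilde\varepsilon)$ by $(\tilde U+\alpha,\tilde\varepsilon-\alpha)$ for a suitable α,*
$$|h(s)-\tilde h(s)|\le16\eta,\qquad \Big|Ee^{i(sU+\sum_{t\le r}v_t\nu_t)}-Ee^{i(s\tilde U+\sum_{t\le r}v_t\tilde\nu_t)}\Big|\le16\eta$$
*for all $|s|\le\tau/2$ and $v\in\mathbb R^r$. The replacement changes neither $\tilde\Psi$ nor $Q_{\tilde S}$.*

**Proof:** For each $s\in[0,\tau/2]$, choose $\sigma(s)\in\Sigma^r$ whose coordinates sum to s. Take $\sigma(s)=(s,0,\dots,0)$ if $s\in\Sigma$. Write $h[\sigma]=\prod_lh(\sigma_l)$ and $\chi(s)=\tilde h[\sigma(s)]/h[\sigma(s)]$.

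The coordinates of $z=(\sigma(s),\sigma(t),-\sigma(s+t))$ sum to zero. By (2.2),

$$\chi(s)\chi(t)\overline{\chi(s+t)}=\tilde\Psi(z)/\Psi(z),\qquad|\Psi(z)|\ge p^{3r}.$$

Lemma 2 applies, and after the indicated shift $|\chi-1|\le15\eta$. Now use the identities

$$h(s)\,\overline{h[\sigma(s)]}=\Psi(s,-\sigma(s)),\qquad Ee^{i(sU+\sum v_t\nu_t)}\,h[\sigma(s)]=\Psi(v,\sigma(s)).$$

Subtract their counterparts for the second structure, in which $\tilde h[\sigma(s)]=\chi(s)h[\sigma(s)]$. Each difference in the lemma is then at most $\delta p^{-r}+15\eta$. Conjugation handles negative s. Q.E.D.

The proxy's error is constructed from an infinite product, as in Ingham (1934).

**Lemma 4:** *There is an absolute constant b ≥ 1 with the following property. For each integer k ≥ 1 there is a random variable $V_k$ with a symmetric density, whose characteristic function vanishes outside [−bk,bk], and for which*
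$$\Pr(|V_k|>t)\le e^{-6k\sqrt t}\qquad(t\ge1).$$

**Proof:** Let
$$\phi(x)=\prod_{l\ge1}\left[\frac{\sin(x/4l^2)}{x/4l^2}\right]^2.$$
This is the characteristic function of a symmetric variable bounded by $\pi^2/12<1$. Hence $\phi(x)\ge1-x^2/2$ and $\int\phi^k\ge k^{-1/2}$. The factors with $|x|/4l^2\ge e$ give $\phi(x)\le e^2\exp(-\sqrt{|x|/e})$.

Let Z have density proportional to $\phi^k$. Its characteristic function vanishes outside [−k,k], and $\Pr(|Z|>x)\le C^ke^{-k\sqrt x/2}$. Take $V_k=Z/b$ with b large. Q.E.D.

**Lemma 5:** *Suppose that the characteristic functions of $Z,\tilde Z\in\mathbb R^d$ differ everywhere by at most $\gamma\in(0,1/2]$. Suppose that each coordinate of Z has density and absolute mean bounded by D ≥ 1. Then the two probabilities of any product of intervals differ by at most $\gamma[C\log(D/\gamma)]^d$.*

**Proof:** Put $w=\gamma/D$ and $L=D/\gamma$. Convolving the indicator of an interval I with a uniform density of width w gives a trapezoid. Its Fourier transform is bounded by $\min\{|I|,2/|s|,4/(ws^2)\}$, whose integral is at most $C\log(2+|I|/w)$.

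Bound the indicator of a rectangle in $[-L,L]^d$ from below and above by products $g_-,g_+$ of such trapezoids, with $g_-=0$ if a side is shorter than 2w. The two bounds differ only where some coordinate is within w of an endpoint of its side. Hence $E(g_+-g_-)(Z)\le4d\gamma$. Fourier inversion gives

$$|Eg_\pm(Z)-Eg_\pm(\tilde Z)|\le\gamma[C\log(D/\gamma)]^d.$$

This proves the result for rectangles in the cube, including the cube itself. Since Z lies outside the cube with probability at most dγ, the general case follows on enlarging C. Q.E.D.

### A.2 Comparison of Two Structures

Fix an integer k ≥ 1 and set

$$m=\frac{k}{1000},\qquad p=\frac1{3000\,\theta},\qquad \ell=\log\frac1p,\qquad r=\lceil24bk\ell\rceil. \tag{A.1}$$

Note that $\ell\le13\log\theta$ and $k\le r\le25bk\ell$.

Define Σ, δ and η as in Lemma 3. Suppose that $3r\le T\le\theta$, $\eta\le1/100$, and $r\Sigma\ne\mathbb R$. Let τ be the smallest positive number outside the open set rΣ, and shift the second structure as in Lemma 3.

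Put $\rho=12\tau\ell/r$, and let $V=V_k/\rho$ be independent of all other variables. The characteristic function of V vanishes outside [−τ/2,τ/2]. By Lemma 3, the characteristic functions of

$$\varepsilon+V\qquad\text{and}\qquad(U+V,\nu_1,\dots,\nu_k) \tag{A.2}$$

differ between the two structures by at most 16η everywhere.

Fix a Borel set A. Let κ be the largest difference between the probabilities that the two structures assign to an event of either of the forms

$$\{\varepsilon+V>z\},\qquad\{U+V\le z,\ \nu_1\in A,\ \nu_2>z_2,\dots,\nu_l>z_l\}\quad(1\le l\le k).$$

**Lemma 6:** *If $\theta\kappa\le1/16000$, then for every a,*
$$|Q_S(A,a)-Q_{\tilde S}(A,a)|\le4e^{-k/8000}+\theta^k\kappa.$$

**Proof:** Change units so that ρ = 1. Then $V=V_k$ and $\tau=r/(12\ell)\ge1$. Define

$$G_t(u)=\Pr(u+\varepsilon>a_t),\qquad H(u)=\sum_{t=2}^\theta G_t(u),\qquad\Pi(u)=\prod_{t=2}^\theta[1-G_t(u)].$$

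Thus H is nondecreasing, $\Pi\le e^{-H}$, and $Q_S=E[1(\nu_1\in A)\Pi(U)]$.

*Step 1: H and $\tilde H$ cannot grow quickly.* Let μ be the sum over $t=2,\dots,\theta$ of the distributions of $a_t-\varepsilon$ and $a_t-\tilde\varepsilon$. Then $H(u)+\tilde H(u)=\mu(-\infty,u)$. The total mass $2(\theta-1)$ exceeds m, so there is an x with

$$\mu(-\infty,x)\le m\le\mu(-\infty,x].$$

For Im z ≥ 0, define
$$\Lambda(z)=\int_{[x,\infty)}e^{iz(u-x)}\,d\mu(u).$$
This function is continuous, bounded by 2θ, and analytic in the open half-plane.

Let $s\notin\Sigma$ be real. Since $|h(s)|^2=\Psi(s,-s)$ and $\delta\le p^2$, we have $|h(s)|\le p$ and $|\tilde h(s)|\le2p$. The Fourier transform of μ at s is therefore bounded by $3\theta p\le m$. It follows that $|\Lambda(s)|\le2m$.

By the two-constants theorem and Lemma 1,

$$\Lambda(iy)\le2m(\theta/m)^{\omega(y)}\le2me^{\ell\omega(y)}\le2me^{1/y}\qquad(0<y\le1).$$

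Also $\mu[x,x+t]\le e^{yt}\Lambda(iy)$. Taking $y=t^{-1/2}$ gives

$$H(x+t)+\tilde H(x+t)\le3me^{2\sqrt t}\qquad(t\ge1). \tag{A.3}$$

*Step 2: both functions have order m at x + 1.* At least one of H and $\tilde H$ is m/2 or more throughout (x,∞). Since V has a symmetric density, the mean of that function at x + V is at least m/4. Moreover,

$$|EH(x+V)-E\tilde H(x+V)|\le\theta\kappa\le m/16.$$

Both means are therefore at least 3m/16.

Lemma 4 and integration by parts give $E[e^{2\sqrt V};V>1]\le\frac34e^{-4}<1/48$. By (A.3), the event V > 1 contributes at most m/16 to either mean. Monotonicity now yields

$$H(x+1)\ge m/8,\qquad\tilde H(x+1)\ge m/8. \tag{A.4}$$

*Step 3: truncation.* Define

$$\psi(u)=\Pr(u+V\le x+2),\qquad\Pi_k(u)=\sum_{I\subset\{2,\dots,\theta\},\ |I|<k}(-1)^{|I|}\prod_{t\in I}G_t(u).$$

Bonferroni's inequalities give $|\Pi-\Pi_k|\le H^k/k!\le(eH/k)^k$. Hence

$$|\Pi-\psi\Pi_k|\le(1-\psi)\Pi+\psi\,(eH/k)^k.$$

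The first term is at most $e^{-m/8}$. Indeed, for $u\le x+1$ we have $1-\psi(u)\le e^{-6k}$, and for $u\ge x+1$ we have $\Pi(u)\le e^{-m/8}$ by (A.4).

The second term is at most $e^{-k}$. For $u\le x+3$, (A.3) gives $H(u)\le96m$, so $eH(u)/k\le1/e$. For $u=x+t$ with t ≥ 3,

$$\psi(u)\le e^{-6k\sqrt{t-2}}\le e^{-2k\sqrt t},$$

and (A.3) bounds the term by $(3e/1000)^k$.

Thus $|\Pi-\psi\Pi_k|\le2e^{-k/8000}$ everywhere. The same bound holds for the second structure, with the same ψ.

*Step 4: comparison.* The quantity $E[1(\nu_1\in A)\psi(U)\Pi_k(U)]$ is a signed sum of at most $\theta^k$ probabilities

$$\Pr(U+V\le x+2,\ \nu_1\in A,\ \nu_t>a_t\text{ for all }t\in I).$$

By exchangeability, the periods in I may be relabeled $2,\dots,|I|+1$. Each probability therefore differs between the structures by at most κ. Combining this with Step 3 proves the lemma. Q.E.D.

### A.3 Proofs of the Upper Bounds

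**Proof of Theorem 1(a):** Take $k=\lfloor T/(75b\ell)\rfloor$. If k = 0, the result follows from Δ ≤ 1. Otherwise 3r ≤ T, and equivalent structures have δ = η = 0.

Suppose that $r\Sigma=\mathbb R$. Then Lemma 3 applies for every τ. The shift does not depend on τ, because it is determined by $\tilde h/h$ near 0. The structures therefore coincide after a shift, and $Q_S=Q_{\tilde S}$.

Otherwise the variables in (A.2) have the same distributions under both structures, so κ = 0 for every A. Lemma 6 gives the bound $4e^{-k/8000}$. Q.E.D.

**Proof of Theorem 2(a):** Take $k=\lfloor c_1K\rfloor$, where $c_1$ is a small absolute constant. We may again assume k ≥ 1, which implies $(\log\theta)^2\le c_1\log n$. By making $c_1$ small, we can ensure that n exceeds any given absolute constant and that

$$T\le\theta\le e^{\sqrt{\log n}},\qquad B\le n^{1/10},\qquad3r\le T,\qquad p^{-3r}\le e^{75bk\ell^2}\le n^{1/100}.$$

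Cover the cube in (3.1) by a grid of mesh 1/n. Hoeffding's inequality on the grid and the first-moment bound between grid points give

$$E\sup_{\|s\|_\infty\le n^{1/4}}|\hat\Psi(s)-\Psi_S(s)|\le C\sqrt{T\log n/n}+2TB/n\le n^{-1/3}.$$

Except with probability $n^{-1/6}$, therefore, $|\Psi_{\hat S}-\Psi_S|\le2n^{-1/6}+1/n$ on the cube.

Every structure in $\mathcal S(B)$ has $|h(s)|\le B/|s|$. Hence $|\Psi_{\hat S}|$ and $|\Psi_S|$ are at most $n^{-3/20}$ outside the cube. On the good event we may thus use Section A.2 with $\tilde S=\hat S$ and $\delta=n^{-1/8}$. Then $16\eta\le n^{-1/10}$.

The inequalities $1-B|s|\le|h(s)|\le B/|s|$ imply $1/(2B)\le\tau\le rB/p$. The density of V is bounded by τ, and $E|V|\le C/\rho\le CrB$. The density of each $\nu_t$ is bounded by B. Lemma 5 therefore applies to (A.2) with D = n and $\gamma=n^{-1/10}$. For every interval A it gives

$$\theta^k\kappa\le n^{-1/10}\,\theta^k(C\log n)^{k+1}.$$

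Here $\theta^k\le n^{2c_1}$. If $(\log\theta)^2\ge\log\log n$, then $k\log\log n\le c_1\log n$. Otherwise $k\le\theta\le\exp\sqrt{\log\log n}$. In either case $\theta^k\kappa\le n^{-1/20}\le1/16000$ for small $c_1$ and large n.

By Lemma 6, the risk is at most $4e^{-k/8000}+n^{-1/20}+n^{-1/6}$. Since $K\le3\log n$, this is at most $Ce^{-cK}$. Q.E.D.

### A.4 Proofs of the Lower Bounds

We need a band-limited density with an abrupt far tail. We obtain one from the Fourier transform of Kaiser's window (Kaiser and Schafer 1980),

$$g_N(x)=\frac{\sin\sqrt{x^2-N^2}}{\sqrt{x^2-N^2}}=\frac12\int_{-1}^1I_0\big(N\sqrt{1-s^2}\big)e^{isx}\,ds,$$

where $I_0$ is the modified Bessel function. Let $Z_N=\int g_N^4$ and $f_N=g_N^4/Z_N$. The characteristic function of $f_N$ is nonnegative and vanishes outside [−4,4]. The density in Section 2b is $f_0$.

**Lemma 7:** *For N ≥ 2, the tail probability $q_N=\int_N^\infty f_N$ is continuous in N, and*
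$$e^{-8N}\le q_N\le\frac1{2N^2},\qquad\int_{N-7/N}^\infty f_N\ge8q_N,\qquad f_N(x)\le x^{-4}\ \ (|x|\ge2N).$$

**Proof:** The substitution $v=\sqrt{x^2-N^2}$ gives

$$Z_Nq_N=\int_0^\infty\Big(\frac{\sin v}{v}\Big)^4\frac{v\,dv}{\sqrt{v^2+N^2}}\in\Big[\frac1{6N},\frac1N\Big].$$

The lower bound uses only $v\le1$, and the upper bound uses $\int_0^\infty\min(v,v^{-3})\,dv=1$.

On [−N,N] we have $1\le g_N\le e^N$, so $2N\le Z_N\le e^{6N}$. This gives the bounds on $q_N$. The interval $[N-7/N,N]$ has probability at least $7/(NZ_N)\ge7q_N$. The last inequality of the lemma follows from $g_N^4\le(x^2-N^2)^{-2}$ for $|x|>N$. Continuity follows by dominated convergence. Q.E.D.

**Lemma 8:** *Let $\theta\ge\max(T^2,\theta_0)$, and let J be an integer with $1\le J\le T$. There are two structures in $\mathcal S(3\theta^2)$, with a common symmetric density of ε and h ≥ 0, such that:*

*(i) for $A=\mathbb R$ and a constant threshold, their values of Q differ by at least $c\exp(-CJ/\log\theta)$;*

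*(ii) the total variation distance between their T-period distributions is at most $\theta^{-J/5}$, and is zero if J = T.*

**Proof:** *Step 1: the transitory component.* Put $\lambda=\theta^{-1/4}J/T$, so that $(\theta-1)\lambda\ge\theta^{1/4}J/2$. Choose N > 2000 to solve

$$(\theta-1)\lambda q_N/4=1+800J/N,$$

and call the common value M. A solution exists because the left side is the larger at N = 2000 when $\theta_0$ is large, and it tends to zero as N → ∞. Since $1\le M\le2J$, we have $4/\theta\le q_N\le16\theta^{-1/4}$. Lemma 7 then gives

$$c\log\theta\le N\le\sqrt\theta. \tag{A.5}$$

Let ε have density

$$f(x)=\frac{1-\lambda}{T}f_0(x/T)+\frac\lambda4\big[f_N(x-\theta^2)+2f_N(x)+f_N(x+\theta^2)\big]. \tag{A.6}$$

Both terms have nonnegative Fourier transforms, supported in [−4/T,4/T] and [−4,4] respectively. Bernstein's inequality in $L^1$ (Boas 1954, Ch. 11) gives $\int|f'|\le4$. Also $E|\varepsilon|\le2\theta^2$.

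Take $a_t=\theta^2+N$ for all t, and define Π as in Lemma 6. The copy of $f_N$ centered at θ² contributes $\lambda q_N/4$ to $\Pr(\varepsilon>a_t)$. The rest of (A.6) contributes at most $C(T/\theta^2)^3\le1/\theta$. Using Lemma 7 and the inequality $e^{-2z}\le1-z$ for $0\le z\le1/2$, we obtain

$$\Pi(0)\ge e^{-4M},\qquad\Pi(u)\le e^{-8M}\quad(u\ge7/N). \tag{A.7}$$

*Step 2: the permanent component.* Put Ω = 4J + 4. We claim that there is a real function w whose Fourier transform vanishes on [−Ω,Ω] and which satisfies

$$\int\sqrt{1+u^2}\,|w(u)|\,du\le1,\qquad\int\Pi w>e^{-8M}.$$

Suppose not. By the Hahn-Banach theorem in the weighted $L^1$ space, there is a real function φ with

$$|\varphi(u)-\Pi(u)|\le e^{-8M}\sqrt{1+u^2}\quad\text{a.e.} \tag{A.8}$$

that annihilates every element of that space whose transform vanishes on [−Ω,Ω]. The distributional Fourier transform of φ is then supported in [−Ω,Ω]. By the Paley-Wiener-Schwartz theorem, we may take φ to be entire and of exponential type at most Ω. Inequality (A.8) now holds everywhere by continuity.

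Apply the Phragmén-Lindelöf theorem to $\varphi(z)e^{i\Omega z}/(z+i)$ in the upper half-plane, and reflect. This gives

$$|\varphi(z)|\le2(1+|z|)e^{\Omega|\operatorname{Im}z|}.$$

Consider the disc with center 7/N and radius 800/N, slit along the radius that points to the right. It lies in $|z|<1$. On its circle $|\varphi|\le4e^{8M}$. On the slit $|\varphi|\le4e^{-8M}$, by (A.7) and (A.8).

A square root maps the slit disc onto a half-disc and shows that the harmonic measure of the circle at 0 is $(4/\pi)\arctan\sqrt{7/800}<1/8$. The two-constants theorem gives $|\varphi(0)|\le4e^{-6M}$. But (A.7) and (A.8) give $\varphi(0)\ge e^{-4M}-e^{-8M}$, which is larger because M ≥ 1. This proves the claim.

Since $\int w=0$, the positive and negative parts $w^+,w^-$ have the same mass. Add the same multiple of the standard normal density to each to obtain two probability densities for U. Both have $E|U|\le2$, and their characteristic functions agree on [−Ω,Ω]. Their values of Q differ by $\int\Pi w>e^{-8M}$. Together with (A.5), this proves (i).

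*Step 3: the observed distributions.* Condition on the set of periods in which ε is drawn from the second term of (A.6). If there are at most J such periods, the conditional characteristic function of the data vanishes unless $|s_1+\dots+s_T|\le\Omega$. It is then the same under both structures.

The probability of more than J such periods is zero if J = T. In general it is at most

$$\binom{T}{J+1}\lambda^{J+1}\le(e\theta^{-1/4})^{J+1}\le\theta^{-J/5}.$$

This proves (ii). Q.E.D.

**Proof of Theorem 1(b):** Apply Lemma 8 with J = T. Q.E.D.

**Proof of Theorem 2(b):** Apply Lemma 8 with

$$J=\min\{T,\ \lceil5\log(4n)/\log\theta\rceil\}.$$

The two distributions of the whole sample are within 1/4 in total variation. Since $J/\log\theta\le5K+C$, the two values of Q differ by at least $ce^{-CK}$.

Now mix ε with a standard normal distribution of weight ζ, and add an independent $N(0,\zeta^2)$ variable to U. For small ζ > 0, the resulting structures satisfy A1 and belong to $\mathcal S(\theta^3)$. As ζ → 0, their component distributions converge in total variation to the original ones. We may therefore fix ζ so that the sample distributions are within 1/2 and the values of Q still differ by some $d\ge ce^{-CK}$.

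The two sample distributions have common mass at least 1/2. By the triangle inequality, the two expected absolute errors of any estimator sum to at least d/2. One of them is at least d/4. Q.E.D.
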